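# Global Finite-Time Attitude Consensus with One or Two Control Torques for Feasible Leaders and a Torque Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how little actuation a rigid spacecraft needs in order to join a leader whose future motion is unknown. Inertias and measurements are exact, the network is fixed and undirected with a path from the leader to each follower, and the leader's angular velocity and its first two derivatives have known bounds. For leaders that a follower can reproduce with a sufficiently small admissible torque, global finite-time consensus is shown to be possible if and only if the follower is controllable. A single reversible torque about a generic axis of a nonspherical body is therefore enough, although Lyapunov stability is not asserted in this case. For a controllable follower with two reversible torques, any positive torque reserve is enough, and the tracking loop is also stable. No excitation condition or preview is required. If the leader demands a small acceleration of size $\delta$ about the unactuated axis, the two-torque law has ultimate attitude error $O(\delta)$, and this order is optimal. The convergence results also hold when the followers have no rate sensors.

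## I. Introduction

In leader-following attitude consensus, each spacecraft of a formation must reproduce the rotation of a leader that only some of them observe. Gui and de Ruiter [1] solved this problem globally and in finite time without a model of the leader. Their distributed observer gives every follower the exact attitude, angular velocity and angular acceleration of the leader after a finite time, and the hybrid controllers of [2] then remove the tracking error. Later work treats synchronization directly on SO(3) [3], [4] and from vector measurements [5]. All of these designs use three independent torques on each follower.

Much less is known once an actuator is lost. Crouch [6] showed that a rigid body is generically controllable with two torques, and even with one. With two torques, smooth static feedback cannot stabilize a fixed attitude [7], but discontinuous and time-varying feedback can [8]–[10]. For moving references, ultimately bounded errors have been obtained [11]. Exact tracking of *every* feasible reference is harder, because the reference may stop or pass through motions along which the linearization is uncontrollable. For a class of nonholonomic systems, Lizárraga [12] proved that no continuous feedback achieves it. With one torque, even small-time local controllability fails [13]. Controllability lets the follower reach a target fixed in advance, but the leader changes its motion during the maneuver.

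This paper shows that the exact estimates of [1] allow both difficulties to be overcome. Under the network and smoothness assumptions of [1], with known inertias and exact measurements, we prove the following.

1. **Controllability is the exact condition** (Theorem IV.1). A controllable follower reaches, from every state and in finite time, every feasible leader whose torque demand is below a positive threshold. The threshold depends on the bound on the leader's speed, which is arbitrary. The result covers a single torque. An uncontrollable follower cannot always reach even a resting leader.
2. **With two reversible torques, any reserve is enough** (Theorem IV.2). Under Crouch's condition, the leader may use any fixed fraction $\kappa<1$ of the follower's torque set. The tracking loop is stable, and it has the optimal order of accuracy for slightly infeasible leaders (Proposition IV.3).

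To our knowledge, neither result was available even for one follower with direct access to the leader.

Several tools are borrowed. Free nilpotent groups are used as in [14]–[16], and the geometric accumulation of switching times goes back to Fuller [17]. The two-torque design uses small oscillatory maneuvers [18], iterated steering [19] and time scaling of trajectories [20]. The main new device is a self-similar funnel attached to the moving leader. It need not contain the leader's state, so it can exist without local controllability.

Section II gives the model. Section III constructs the local maneuvers, and Section IV assembles the global laws. An example and conclusions follow in Sections V and VI. The longer proofs are in the appendices.

## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $x^\times y=x\times y$. The state space $\mathcal M=\mathrm{SO}(3)\times\mathbb R^3$ is regarded as a submanifold of $\mathbb R^{12}$.

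### A. System Equations

Follower $i\in\{1,\dots,n\}$ has state $X_i=(R_i,\omega_i)$, known inertia $J_i=J_i^T>0$, and dynamics

$$\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=J_i\omega_i\times\omega_i+u_i,\qquad u_i\in U_i. \tag{1}$$

The set $U_i\subset\mathbb R^3$ is compact and convex and contains $0$. The dimension of its span $W_i$ is the number of control torques. The torques are *reversible* if $U_i$ is a neighborhood of $0$ in $W_i$. The follower is *controllable* if (1) can be steered between any two states in finite time. Since $\|J_i\omega_i\|$ grows at most at the rate $\|u_i\|$, no solution escapes in finite time.

The leader's state $X_0=(R_0,\omega_0)$ satisfies $\dot R_0=R_0\omega_0^\times$. Its *demand* on follower $i$ is

$$f_i=J_i\dot\omega_0+\omega_0\times J_i\omega_0. \tag{2}$$

The leader is *feasible* for that follower if $f_i(t)\in U_i$ for all $t$. Exact consensus forces $u_i=f_i$, so it requires feasibility from some time on. For identical spacecraft, feasibility means that the leader could be flown with the followers' actuators.

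A plane through the origin is called *circular* if $x^TJ_i^{-1}x$ is constant on its unit circle. A nonspherical body has at most two such planes. The following criteria are classical [6], and Appendix A recalls the argument.

**Lemma II.1.** A follower with reversible torques is controllable if $W_i$ is a noncircular plane. It is also controllable if $W_i$ is a line that is not a principal axis and lies in no circular plane.

### B. Communication Graph and Observer

**Assumption II.1.** The graph among the followers is fixed and undirected. Each follower is connected by a path to a follower that receives the leader's attitude and angular velocity.

**Assumption II.2.** The function $\omega_0$ is $C^2$, and $\|\omega_0\|\le\gamma_1$, $\|\dot\omega_0\|\le\gamma_2$, $\|\ddot\omega_0\|\le\gamma_3$ for known positive constants.

**Lemma II.2** ([1, Theorem III.1]). Under Assumptions II.1 and II.2, there is a distributed observer, independent of the followers' motion, with the following property. It gives each follower measurable, locally bounded estimates of $(R_0,\omega_0,\dot\omega_0)$ that are exact for all $t\ge T_p$, where $T_p$ is finite.

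Here the attitude estimate is the rotation given by the normalized quaternion estimate of [1], or the identity when that estimate vanishes. The differentiator gains in that observer are taken to satisfy $\mu_2>\gamma_3$ and $\mu_1>\sqrt{\mu_2+\gamma_3}$, which ensures convergence of its super-twisting part [21]. The followers need not know $T_p$.

From now on we consider one follower and omit its index.

## III. Finite-Time Maneuver Design

Both laws finish the approach by a sequence of *stages*, each at most half as long as the preceding one. This section analyzes a single stage.

### A. Arbitrary Controllable Actuation

Let $\beta_1,\dots,\beta_m$ be an orthonormal basis of $W$, and write $u=\sum_j u^j\beta_j$. Then (1) reads $\dot X=F_0(X)+\sum_j u^jF_j(X)$, where

$$F_0=\big(R\omega^\times,\ J^{-1}(J\omega\times\omega)\big),\qquad F_j=(0,\ J^{-1}\beta_j).$$

For an integer $N$, consider real polynomials in noncommuting letters $\ell_0,\dots,\ell_m$, with all words longer than $N$ set to zero. Let $|\cdot|$ be the norm in which the words are orthonormal. The letters generate a nilpotent Lie algebra $\mathfrak g$ with group $G=\exp\mathfrak g$. We use the following notation.

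- The dilation $D_\tau$ multiplies each word of length $k$ by $\tau^k$. It is an automorphism.
- The set $G_c$ consists of the elements of $G$ whose coefficient of the word $\ell_0$ equals $c$. This coefficient adds under multiplication. We put $\mathfrak g_0=\log G_0$.
- For $\xi\in\mathfrak g$, the vector field $F_\xi$ is obtained by replacing each $\ell_j$ by $F_j$.
- For $E\in G$ near the identity, $X\cdot E$ is the time-one flow of $F_{\log E}$ from $X$.
- For a bounded measurable $v:[0,1]\to W$, the element $S(v)\in G_1$ is the value at time 1 of the solution of $\dot S=S(\ell_0+\sum_jv^j\ell_j)$, $S(0)=1$.

**Lemma III.1.** If the follower is controllable, $N$ can be chosen so that:

1. $\{F_\xi(X):\xi\in\mathfrak g_0\}=T_X\mathcal M$ for every $X\in\mathcal M$;
2. the set of all $S(v)$ with $v$ taking values in $U$ has an interior point $S_*$ relative to $G_1$;
3. there is $E_*\in G_0$ such that

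$$E_*=D_2\big(e^{-\ell_0}E_*S_*\big). \tag{3}$$

*Proof:* See Appendix B. ∎

Equation (3) has a direct meaning. If the leader coasts while the follower executes $S_*$, the relative position $E_*$ is reproduced at half the scale.

Fix $\eta>0$ so small that, for every $E$ in

$$\mathcal N=\{E\in G_0:\ |\log E-\log E_*|\le\eta\},$$

there is a control $v_E:[0,1]\to U$ with

$$S(v_E)=E^{-1}E_*S_*. \tag{4}$$

Let $\mathcal K=\{(R,\omega):\|J\omega\|\le\|J\|\gamma_1\}$. This compact set contains the leader's states and is invariant under torque-free motion. For $Y\in\mathcal K$ and small $\tau>0$, define the *funnel section*

$$\mathcal F_\tau(Y)=\{Y\cdot D_\tau E:\ E\in\mathcal N\}.$$

Its points lie within $O(\tau)$ of $Y$.

**Lemma III.2.** For a controllable follower, there are $\tau_*,c_*,\bar f_1>0$ such that the following hold for $0<\tau\le\tau_*$.

1. Let $Y\in\mathcal K$, $E\in G_0$ and $|\log E-\log E_*|\le\eta/2$. Then $\mathcal F_\tau(Y)$ contains every state within $c_*\tau^N$ of $Y\cdot D_\tau E$.
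2. Suppose that on $[t,t+\tau]$ the leader stays in $\mathcal K$, with $f\in W$ and $\|f\|\le\bar f_1$. If $X(t)=X_0(t)\cdot D_\tau E$ with $E\in\mathcal N$, then the torque $u(t+\tau s)=v_E(s)$, $0\le s\le1$, gives

$$X(t+\tau)\in\mathcal F_{\tau/2}\big(X_0(t+\tau)\big).$$

*Proof:* See Appendix B. ∎

### B. Two Control Torques

Suppose now that the torques are reversible and that $W$ is a noncircular plane. Let $\Pi$ be the orthogonal projection onto $W$. Rotate the body coordinates of follower and leader together so that $W=e_3^\perp\cong\mathbb R^2$ and the leading $2\times2$ block of $J^{-1}$ is $\mathrm{diag}(1/\Sigma_1,1/\Sigma_2)$. Define

$$z=Je_3/J_{33}=(b_1,b_2,1)^T,\qquad a=(\Sigma_1-\Sigma_2)/J_{33}.$$

Noncircularity means that $a\ne0$. With $w=\Pi\omega$ and $r=z^T\omega$, the first two components of $J\omega$ are $\Sigma_kw_k+J_{33}b_kr$. Hence (1) gives

$$\dot r=q(w,r):=aw_1w_2+r(b_1w_2-b_2w_1). \tag{5}$$

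Let $(R_*,\omega_*)$ be a reference motion with demand $f_*$. Its *defect* is $d=e_3^Tf_*/J_{33}$, so that $\dot r_*=q(w_*,r_*)+d$. The reference is *$\Gamma$-regular* if $\omega_*$ is $C^2$ and $\|\omega_*\|,\|\dot\omega_*\|,\|\ddot\omega_*\|\le\Gamma$.

For small attitude errors write $R_*^TR=\exp(x^\times)$. Then

$$\omega=e^{-x^\times}\omega_*+\Lambda(x)\dot x,\qquad \Lambda(x)=I-\tfrac12x^\times+O(\|x\|^2). \tag{6}$$

Differentiation gives

$$\ddot x=\Lambda(x)^{-1}J^{-1}(u-f_*)+\Xi(x,\dot x,\omega_*,\dot\omega_*), \tag{7}$$

where $\Xi$ is smooth and vanishes at $x=\dot x=0$. Introduce the error coordinates

$$\theta=\Pi x,\qquad \phi=z^Tx,\qquad p=r-r_*.$$

There is $\eta_0\in(0,\pi)$ such that, for $\|x\|\le\eta_0$, each value of $\ddot\theta$ is produced by a unique $u\in W$. For bounded $\dot x$ and a $\Gamma$-regular reference, this torque satisfies

$$\|u-\Pi f_*\|\le C_J\|\ddot\theta\|+O(\|x\|+\|\dot x\|+|d|), \tag{8}$$

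where $C_J$ depends only on $J$.

For a parameter $\varepsilon\in(0,1]$, measure the error by

$$\rho=\max\Big\{\big(\|(\theta,\phi)\|/\varepsilon\big)^{1/4},\ \big(\|(\dot\theta,p)\|/\varepsilon\big)^{1/3}\Big\},$$

with $\rho=\infty$ if the error angle exceeds $\eta_0$. Thus $\rho=0$ exactly when the two states coincide.

A stage of length $\tau\ge\rho(0)$, $\tau>0$, is defined as follows. Let $\psi$ be the multiple of $\big(s^5(1-s)^5\big)''$ on $[0,1]$ with $\int_0^1\psi'^2=1/2$, extended by zero. Put

$$A_1=-\frac{2\phi(0)}{\tau^4}-\frac{3p(0)}{2\tau^3},\qquad A_2=\frac{2\phi(0)}{\tau^4}+\frac{p(0)}{2\tau^3}, \tag{9}$$

$$\vartheta(s)=\sum_{k=1}^2\sqrt{|A_k/a|}\;\psi(2s-k+1)\begin{bmatrix}1\\ \operatorname{sgn}(aA_k)\end{bmatrix}.$$

Let $h$ be the cubic polynomial with $(h,\dot h)(0)=(\theta,\dot\theta)(0)$ and $(h,\dot h)(\tau)=0$. The follower applies the torque, computed from (7), that enforces

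$$\theta(t)=h(t)+\tau^2\vartheta(t/\tau). \tag{10}$$

To define the law at all states, multiply this torque by a Lipschitz cutoff of the error angle, equal to 1 up to $\eta_0/2$ and to 0 from $\eta_0$ on, and project the result onto $U$. Only current values of $R_*,\omega_*,\dot\omega_*$ are used.

Given $\kappa'\in(0,1)$, choose $\mu>0$ with $\kappa'U+\{v\in W:\|v\|\le\mu\}\subset U$. Since $|A_k|\le4\varepsilon$, we can fix $\varepsilon$ so that $C_J\|\vartheta''\|\le\mu/2$ in every stage.

**Lemma III.3.** For every $\Gamma$ there are $\tau_\Gamma\in(0,1]$ and $C_\Gamma$ with the following property. Let $\rho(0)\le\tau\le\tau_\Gamma$, $\tau>0$. Suppose that on $[0,\tau]$ the reference is $\Gamma$-regular, $\Pi f_*\in\kappa'U$, and $|d|\le\varepsilon\tau^2/16$. Then

$$\|R-R_*\|\le C_\Gamma\tau^2,\qquad \|\omega-\omega_*\|\le C_\Gamma\tau\quad\text{on }[0,\tau],$$

and $\rho(\tau)\le\tau/2$.

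*Proof:* See Appendix C. ∎

## IV. Consensus Law Design

Both laws use the estimates of Lemma II.2 in place of the leader's variables. They operate in *runs*, each consisting of an approach, a sequence of stages and possibly a *hold*. During a hold, the follower applies the projection of the estimated demand onto $U$. Once per unit time it tests whether its state equals the estimated leader state.

Further tests are specified below. When any test fails, the follower applies zero torque for one time unit and begins a new run. The closed loop is well defined in the Carathéodory sense, because on each stage or hold interval the torque is bounded, measurable in time and locally Lipschitz in the state.

### A. The Case of Controllable Followers

Choose a finite $(c_*\tau_*^N/2)$-net of the compact set $\{Y\cdot D_{\tau_*}E_*:Y\in\mathcal K\}$. Each net point can be reached from $(I,0)$. Since the follower can first wait at rest, all these maneuvers can be given the same duration $T_*$. Let $\Phi_t$ denote the torque-free flow. A run has four steps.

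1. Steer to $(I,0)$, and let $t_1$ be the arrival time.
2. Test whether $X_0(t_1)\in\mathcal K$. Fly in time $T_*$ to a net point nearest to $\Phi_{T_*}(X_0(t_1))\cdot D_{\tau_*}E_*$.
3. For $\tau=\tau_*,\tau_*/2,\tau_*/4,\dots$, test whether $X_0\in\mathcal K$ and $X\in\mathcal F_\tau(X_0)$. Choose any $E\in\mathcal N$ with $X=X_0\cdot D_\tau E$, and execute the stage of Lemma III.2.
4. At time $t_1+T_*+2\tau_*$, begin the hold.

**Theorem IV.1.** Let Assumptions II.1 and II.2 hold.

1. If the follower is controllable, there is $\bar f>0$, depending only on $J$, $U$ and $\gamma_1$, with the following property. For every leader with $f(t)\in U$ and $\|f(t)\|\le\bar f$ for all $t$, and for every initial state, the above law keeps $X$ bounded and gives $X(t)=X_0(t)$ after a finite time.
2. If the follower is not controllable, there is an initial state from which no admissible torque reaches the resting leader $(I,0)$ in finite time.

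*Proof:* First consider a run that begins at or after $T_p$. Put $Y=\Phi_{T_*}(X_0(t_1))$. The leader satisfies (1) with torque $f$, so Gronwall's inequality gives

$$\|X_0(t_1+T_*)-Y\|\le C\bar f,$$

where $C$ does not depend on $\bar f$. The map $Y\mapsto Y\cdot D_{\tau_*}E_*$ is Lipschitz on $\mathcal K$. For small enough $\bar f\le\bar f_1$, Step 2 therefore ends within $c_*\tau_*^N$ of $X_0(t_1+T_*)\cdot D_{\tau_*}E_*$.

By part 1 of Lemma III.2, the first test of Step 3 succeeds. By part 2 and induction, so do all later ones. At the start of a stage of length $\tau$ we have $X-X_0=O(\tau)$. Continuity gives $X=X_0$ at time $t_1+T_*+2\tau_*$. During the hold $u=f$, so the two states remain equal by uniqueness of solutions.

Now suppose that no run begins at or after $T_p$. Successive runs begin at least one time unit apart, so there is a last run, and none of its tests fails. It enters the hold in finite time and passes a hold test after $T_p$. From that instant on $X=X_0$. In both cases boundedness follows from the absence of finite escape and from Assumption II.2.

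For part 2, suppose that every state can be steered to $(I,0)$. If $(R(t),\omega(t),u(t))$ solves (1), so does $(R(-t),-\omega(-t),u(-t))$. Hence $(I,0)$ can be steered to every state, and the follower is controllable. ∎

**Remark IV.1.** By Lemma II.1, the theorem applies to a nonspherical spacecraft with one reversible torque about almost any axis. It gives boundedness and exact convergence, but it does not assert Lyapunov stability. A follower that starts near the leader may first move away. The threshold $\bar f$ is obtained by compactness and may be small.

### B. The Case of Two Control Torques

In the setting of Section III-B, fix $\kappa\in(0,1)$. Choose $\kappa'\in(\kappa,1)$ and $\lambda\in(1,2]$ with $\lambda^2\kappa<\kappa'$. Let $\delta\ge0$ be a known bound on the leader's defect.

The follower brakes, turns to an attitude that the leader has already visited, and replays the leader's recorded motion slightly faster until it catches up. The torque needed for this follows from time scaling [20]. If a motion $\bar R$ has velocity $\bar\omega$ and demand $\bar u$, then $\bar R(s(t))$ has velocity $\dot s\,\bar\omega(s)$ and demand

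$$\dot s^2\,\bar u(s)+\ddot s\,J\bar\omega(s). \tag{11}$$

Let $\chi$ be a smooth nondecreasing function equal to 0 on $(-\infty,1/3]$ and to 1 on $[2/3,\infty)$. Let $\sigma$ be the convolution of $\min\{y,\lambda\max(y-3,0)\}$ with an even mollifier supported in $[-1/2,1/2]$. On $[2,\infty)$ it satisfies $0\le\sigma'\le\lambda$ and $0\le\sigma(y)\le y$. It vanishes near 2, and $\sigma(y)=y$ for $y\ge y_1$, for some $y_1$.

Measure time from the beginning of the run. Let $R_c$ be the torque-free motion through the follower's state at that instant. For $H\ge3$ define

$$R_*(t)=\begin{cases}R_c\Big(\int_0^t\big(1-\chi(s/H)\big)\,ds\Big),&0\le t\le H,\\[1mm] R_*(H)\exp\big(\chi(t/H-1)\,v^\times\big),&H\le t\le2H,\\[1mm] R_0\big(H\sigma(t/H)\big),&t\ge2H,\end{cases} \tag{12}$$

where $\|v\|\le\pi$ and $R_*(H)e^{v^\times}=R_0(0)$. This reference starts at the follower's state and coincides with the leader for $t\ge y_1H$. It uses no future values of the leader's motion. Its velocity and acceleration are computed from the recorded estimates by the chain rule.

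The reference is $\Gamma$-regular on $[H,\infty)$, with $\Gamma$ independent of $H$ and of the initial state. It is $\Gamma'$-regular on $[0,\infty)$, where $\Gamma'$ depends on the initial velocity but not on $H$. Set

$$\tau_1=\tau_\Gamma,\qquad \tau_0=\min\{\tau_{\Gamma'},\tau_1\},\qquad \delta_*=\varepsilon\tau_1^2/128.$$

By (11), the demand of (12) is $O(1/H)$ on $[0,2H]$. Afterwards it is $\sigma'^2f(H\sigma)+O(1/H)$. The constants in these remainders are known from $\gamma_1$ and the initial velocity. Choose $H$ so large that the remainders have projections in $(\kappa'-\lambda^2\kappa)U$ and contribute at most $\varepsilon\tau_0^2/32$ to the defect.

The follower executes consecutive stages (10), with lengths

$$\tau=\begin{cases}\tau_0&\text{for stages starting before }H,\\ \tau_1&\text{for stages starting in }[H,y_1H),\\ \max\{\rho,\ 4\sqrt{\delta/\varepsilon}\}&\text{afterwards (tracking mode).}\end{cases} \tag{13}$$

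Before each stage it tests whether $\rho\le\tau\le\tau_1$. If $\tau=0$, or when the stages accumulate, it begins the hold. If $\rho\le\tau_1$ relative to the leader at the beginning of a run, the run starts directly in tracking mode with $R_*=R_0$.

**Theorem IV.2.** Let Assumptions II.1 and II.2 hold, and let the follower have reversible torques spanning a noncircular plane. Fix $\kappa\in(0,1)$ and $\delta\in[0,\delta_*]$. Suppose that

$$\Pi f(t)\in\kappa U,\qquad |e_3^Tf(t)|/J_{33}\le\delta\qquad\text{for all }t.$$

Then the above law has the following properties, where $\delta_*$ and $C$ depend only on $J,U,\kappa,\gamma_1,\gamma_2,\gamma_3$.

1. From every initial state, $X$ is bounded, and after a finite time
$$\|R-R_0\|\le C\delta,\qquad \|\omega-\omega_0\|\le C\sqrt\delta.$$
In particular, with $\delta=0$, every leader with $f(t)\in\kappa U$ is reached exactly in finite time.
2. Let $\delta=0$, and suppose that a run begins when the observer has converged. If the error $\|R-R_0\|+\|\omega-\omega_0\|$ then equals $\Delta\le1/C$, it never exceeds $C\Delta^{1/4}$ and vanishes within time $C\Delta^{1/4}$.

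*Proof:* Consider a run that begins at or after $T_p$ and does not start in tracking mode. By convexity and the choice of $H$, the reference satisfies $\Pi f_*\in\kappa'U$. Its defect is at most $\varepsilon\tau_0^2/32$ on $[0,2H]$. Afterwards it is at most

$$\lambda^2\delta+\varepsilon\tau_0^2/32\le\varepsilon\tau_1^2/16.$$

Initially $\rho=0$. By Lemma III.3 and induction, every test succeeds and tracking mode begins with $\rho\le\tau_1$.

In tracking mode, (13) ensures $\delta\le\varepsilon\tau^2/16$. Lemma III.3 shows that successive stage lengths satisfy

$$\tau^+\le\max\{\tau/2,\ 4\sqrt{\delta/\varepsilon}\}\le\tau_1.$$

If $\delta>0$, then $\tau=4\sqrt{\delta/\varepsilon}$ after finitely many stages, and the lemma gives the stated bounds. If $\delta=0$, the stage lengths sum to at most twice the value of $\rho$ on entering tracking mode. At their end $X=X_0$, and the hold preserves this equality. Since $\rho=O(\Delta^{1/4})$ for small $\Delta$, this also proves part 2.

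If no run begins at or after $T_p$, the last run never fails a test. After $T_p$ it either passes a hold test, or starts a stage in tracking mode with $\rho\le\tau_1$. In the first case $\delta=0$ and $X=X_0$ from then on. In the second, the preceding paragraph applies. Boundedness follows as in Theorem IV.1. ∎

The orders in part 1 cannot be improved, even by a follower that knows the leader's future.

**Proposition IV.3.** For the follower of Theorem IV.2 there is $c>0$ with the following property. For $0<\delta\le1$, consider the leader with $\omega_0(t)=\sqrt\delta\,\sin(\sqrt\delta\,t)\,e_3$. Every solution of (1) satisfies

$$\limsup_{t\to\infty}\|R-R_0\|\ge c\delta,\qquad \limsup_{t\to\infty}\|\omega-\omega_0\|\ge c\sqrt\delta.$$

For small $\delta$, this leader meets the hypotheses of Theorem IV.2.

*Proof:* See Appendix D. ∎

**Remark IV.2.** In [1], the bound on $\ddot\omega_0$ serves to make the observer converge. Here it has a second role. It makes the coefficients of the linearized error equations predictable over one stage. Two vanishing moments of $\vartheta$ then cancel their effect to the required order, whether or not the linearization is controllable.

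### C. The Case of Attitude-Only Measurements

**Corollary IV.4.** Part 1 of Theorem IV.1 and part 1 of Theorem IV.2 remain valid, under the same hypotheses, when the follower measures its own attitude but not its angular velocity.

*Proof:* The inertial momentum $L=RJ\omega$ satisfies $\dot L=Ru$. Apply zero torque on $[0,1]$. On this interval $L$ is constant and

$$R(t)-R(0)=\int_0^tR(s)\big(J^{-1}R(s)^TL\big)^\times ds.$$

The right-hand side is linear in $L$, and differentiation shows that it vanishes identically only for $L=0$. Linear least squares therefore recovers $L$ from the attitude record. Integrating $\dot L=Ru$ then gives $\omega=J^{-1}R^TL$ exactly for $t\ge1$. Begin the first run at time 1. ∎

The observer does not depend on the followers' motion. Hence the whole formation reaches consensus in finite time if each follower satisfies part 1 of Theorem IV.1, or Theorem IV.2 with $\delta=0$.

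## V. Illustrative Example

Take the inertia $J=\mathrm{diag}(10,8,12)$ kg·m² used in [1]. Its circular planes are $\sqrt3\,x_2=\pm\sqrt2\,x_3$.

The axis $(1,1,1)^T$ is not principal and lies in neither plane. Spacecraft with one reversible torque about this axis can therefore join a leader of the same design. The leader may tumble at any bounded speed and maneuver unpredictably within Assumption II.2, provided its torque stays below the corresponding $\bar f$.

Now let the torques act about the first two axes, with $|u^1|,|u^2|\le u_{\max}$. Then $a=1/6$. Theorem IV.2 covers every leader of the same design that satisfies Assumption II.2 and uses at most $0.99\,u_{\max}$ on each axis. This includes leaders that stop and restart. It also includes a steady spin at any rate $\Omega$ about the intermediate axis, however small $u_{\max}$ is. For that spin, the feedforward term used in [1] reaches magnitude $2\Omega^2$ at some attitude errors.

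The leader simulated in [1] has a nonzero defect about the third axis, of magnitude below $1.1\times10^{-4}$ rad/s². These two torques therefore cannot track it exactly. The accuracy bound of Theorem IV.2 applies if $u_{\max}$ accommodates its demand and this value does not exceed $\delta_*$.

## VI. Conclusions

For feasible leaders with bounded derivatives and sufficiently small torque demand, controllability of the followers is necessary and sufficient for global finite-time attitude consensus. One torque can thus be enough. With two reversible torques in a noncircular plane, any positive reserve suffices, the tracking loop is stable, and slightly infeasible leaders are followed with the optimal order of accuracy.

The laws assume exact models and measurements. Their transients may be long, and exact convergence uses stages that accumulate at the settling time. Whether one torque suffices with an arbitrarily small reserve remains open.

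## Appendix A: Proof of Lemma II.1

We use the following theorem [6], [22, Ch. 4]. An analytic control-affine system on a connected manifold is controllable if its drift has a dense set of Poisson stable points, its control set is a neighborhood of zero, and its Lie algebra has full rank everywhere. The torque-free flow preserves volume and the compact sets $\{\|J\omega\|\le\mathrm{const}\}$, so the first condition holds by Poincaré recurrence.

If the Lie algebra contains the constant fields of torques $\beta$ and $\beta'$, a double bracket with $F_0$ gives the constant field of the torque

$$\beta\times J^{-1}\beta'+\beta'\times J^{-1}\beta.$$

Let $\beta,\beta'$ be an orthonormal basis of a plane that diagonalizes the form $x^TJ^{-1}x$ on that plane. The normal component of the above torque is, up to sign, the difference of the two diagonal values. A noncircular plane therefore generates all three torque directions. Their brackets with $F_0$ supply the three attitude directions.

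For a nonprincipal $\beta$, the choice $\beta'=\beta$ gives a second independent torque. The plane spanned by the two contains $\beta$, so it is noncircular by hypothesis. ∎

## Appendix B: Proofs of Lemmas III.1 and III.2

**Proof of Lemma III.1.**

*Part 1.* The Lie algebra of a controllable analytic system has full rank everywhere [23]. Since $F_0(I,0)=0$, finitely many iterated brackets other than $F_0$ itself, counting the $F_j$ with $j\ge1$, span the tangent space at $(I,0)$. They also span in a neighborhood of that point. Let $N$ bound their lengths.

The diffeomorphisms $(R,\omega)\mapsto(QR,c\,\omega)$, with $Q\in\mathrm{SO}(3)$ and $c>0$, send each of $F_0,\dots,F_m$ to a nonzero constant multiple of itself. They can move any state into the above neighborhood. The same brackets therefore span everywhere.

*Part 2.* The elements $\ell_0+\sum_ju^j\ell_j$, $u\in U$, generate $\mathfrak g$, because $0\in U$ and $U$ spans $W$. By Krener's theorem [24], the reachable set of a family of vector fields whose Lie algebra has full rank has nonempty interior. Thus the set reachable from $1$ has an interior point in $G$.

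The coefficient of $\ell_0$ equals the elapsed time, so this point lies in $G_c$ for some $c>0$. Rescaling time shows that the reachable set is invariant under dilations. Applying $D_{1/c}$ gives an interior point $S_*\in G_1$. Every reachable point of $G_1$ is reached in time exactly 1.

*Part 3.* Write $\log E_*=\xi_1+\dots+\xi_N$ by degree. By the Baker–Campbell–Hausdorff formula, the degree-$k$ part of the logarithm of (3) is

$$\xi_k=2^k\big(\xi_k+P_k(\xi_1,\dots,\xi_{k-1})\big),$$

where $P_k$ takes values in the degree-$k$ part of $\mathfrak g$. Since $2^k\ne1$, these equations can be solved successively. The coefficient $c$ of $\ell_0$ in $E_*$ satisfies $c=2(-1+c+1)$, so $c=0$. ∎

**Proof of Lemma III.2.**

*Step 1: expansions.* Let $\zeta:[0,T]\to\mathfrak g$ be bounded and measurable, with $T\le2$, and let $\dot X=F_{D_\tau\zeta(t)}(X)$. The speed is $O(\tau)$, so for small $\tau$ the solution stays near $X(0)$. For a smooth function $\varphi$,

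$$\varphi(X(t))=\varphi(X(0))+\int_0^t\big(F_{D_\tau\zeta(s)}\varphi\big)(X(s))\,ds.$$

Iterating this identity $N+1$ times gives the Chen–Fliess expansion

$$\varphi(X(T))=\sum_{|\alpha|\le N}\tau^{|\alpha|}S_\alpha\,(F_\alpha\varphi)(X(0))+O(\tau^{N+1}).$$

Here $\alpha$ runs over words, $F_\alpha$ is the corresponding product of differential operators, and $S_\alpha$ is the coefficient of $\alpha$ in the solution at time $T$ of $\dot S=S\zeta$, $S(0)=1$.

Take for $\varphi$ the coordinate functions. Two inputs $\zeta$ with the same final value of $S$ then produce endpoints that differ by $O(\tau^{N+1})$. In particular,

$$(X\cdot D_\tau E)\cdot D_\tau E'=X\cdot D_\tau(EE')+O(\tau^{N+1}), \tag{14}$$

and the solution of (1) with $u(t+\tau s)=v(s)$ satisfies

$$X(t+\tau)=X(t)\cdot D_\tau S(v)+O(\tau^{N+1}). \tag{15}$$

The remainders are uniform for $X,E,E'$ in compact sets and $v$ uniformly bounded.

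*Step 2: part 1.* The smooth map $\mathfrak g_0\ni\xi\mapsto Y\cdot e^\xi$ has derivative $\xi\mapsto F_\xi(Y)$ at zero. This derivative is onto by Lemma III.1. The implicit function theorem and compactness of $\mathcal K$ give $\eta_1,C_1>0$ with the following property. If $Y\in\mathcal K$, $|\xi|\le\eta_1$, $Z\in\mathcal M$ and $\|Z-Y\cdot e^\xi\|\le\eta_1$, then $Z=Y\cdot e^{\xi'}$ for some $\xi'\in\mathfrak g_0$ with

$$|\xi'-\xi|\le C_1\|Z-Y\cdot e^\xi\|.$$

Take $\xi=D_\tau\log E$ and $c_*=\eta/(2C_1)$. For small $\tau\le1$ and $\|Z-Y\cdot e^\xi\|\le c_*\tau^N$, we obtain

$$|D_{1/\tau}\xi'-\log E|\le\tau^{-N}|\xi'-\xi|\le\eta/2.$$

Hence $\exp(D_{1/\tau}\xi')\in\mathcal N$, and $Z\in\mathcal F_\tau(Y)$.

*Step 3: part 2.* Put $Y=X_0(t)$ and $S_0=S(f(t+\tau\,\cdot))$. Then $S_0\in G_1$, and $S_0=e^{\ell_0}+O(\bar f_1)$ uniformly in $\tau$. Equations (4), (14) and (15) give

$$X(t+\tau)=Y\cdot D_\tau(E_*S_*)+O(\tau^{N+1}),\qquad X_0(t+\tau)=Y\cdot D_\tau S_0+O(\tau^{N+1}).$$

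Using (14) again, together with the Lipschitz dependence of flows on their initial point, we find

$$X(t+\tau)=X_0(t+\tau)\cdot D_{\tau/2}E'+O(\tau^{N+1}),\qquad E'=D_2(S_0^{-1}E_*S_*)\in G_0.$$

By (3), $\log E'=\log E_*+O(\bar f_1)$. Choose $\bar f_1\le1$ so that this deviation is at most $\eta/2$. Then choose $\tau_*$ so that the remainder is at most $c_*(\tau/2)^N$ for $\tau\le\tau_*$. Part 1, applied at scale $\tau/2$, completes the proof. ∎

## Appendix C: Proof of Lemma III.3

The constants in $O(\cdot)$ depend only on $J,U,\kappa'$ and $\Gamma$. The function $\psi$ is $C^2$, its moments of orders zero and one vanish, and $\psi'^2$ is symmetric about $1/2$. Therefore

$$\int_0^1\vartheta\,ds=\int_0^1s\,\vartheta\,ds=0, \tag{16}$$

$$a\int_0^1\vartheta_1'\vartheta_2'\,ds=A_1+A_2,\qquad a\int_0^1(1-s)\,\vartheta_1'\vartheta_2'\,ds=\frac{3A_1+A_2}{4}. \tag{17}$$

Moreover, $\vartheta$ and $\vartheta'$ are parallel at every $s$. From $\rho(0)\le\tau$ we have $h=O(\tau^4)$, $\dot h=O(\tau^3)$ and $\ddot h=O(\tau^2)$.

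*Step 1: bounds during the stage.* Consider the law without cutoff or projection, on the maximal subinterval of $[0,\tau]$ where $\|x\|<\eta_0/2$ and $\|\dot x\|<1$. There (10) holds, so $\theta=O(\tau^2)$ and $\dot\theta=O(\tau)$. Write $x=B\theta+\phi e_3$, where $B\theta=(\theta_1,\theta_2,-b_1\theta_1-b_2\theta_2)^T$. By (6),

$$\dot\phi=p+z^T(x\times\omega_*)+\tfrac12z^T(x\times\dot x)+O(\|x\|^2). \tag{18}$$

Thus $\dot\phi=p+O(\tau^2+|\phi|)$, while (5) gives $\dot p=O(\tau+|\phi|+|p|)$. Gronwall's inequality yields $|\phi|+|p|=O(\tau^2)$. It follows that

$$\dot\phi=O(\tau^2),\quad \phi=O(\tau^3),\quad x=O(\tau^2),\quad \dot x=O(\tau).$$

For small $\tau$ the subinterval is therefore all of $[0,\tau]$, and the two error bounds hold. By (8), $\|u-\Pi f_*\|\le\mu/2+O(\tau)\le\mu$. Hence $u\in U$, and neither the cutoff nor the projection acts.

*Step 2: leading terms.* Since $\vartheta$ and $\vartheta'$ are parallel, $B\theta\times B\dot\theta=O(\tau^5)$, and so $x\times\dot x=O(\tau^4)$. Equation (6) now gives

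$$w-w_*=\dot\theta-\Pi(B\theta\times\omega_*)+O(\tau^3).$$

Let $g=\partial_wq(w_*,r_*)$ and $g_0=\partial_rq(w_*,r_*)$. Both are linear in $\omega_*$. As $q$ is quadratic,

$$\dot p=g^T(w-w_*)+g_0p+a\tau^2\vartheta_1'\vartheta_2'-d+O(\tau^3),$$

where $\vartheta$ and $\vartheta'$ are evaluated at $t/\tau$. Set $\xi=p-g^T\theta$. The term $g^T\dot\theta$ cancels, leaving

$$\dot\xi=k(t)^T\theta+g_0\xi+a\tau^2\vartheta_1'\vartheta_2'-d+O(\tau^3).$$

Here $k$ is a polynomial in $\omega_*$ and $\dot\omega_*$, so $k(t)=k(0)+O(\tau)$. The right-hand side is $O(\tau^2)$, and $\xi(0)=p(0)+O(\tau^4)$. Hence $\xi=O(\tau^3)$, and

$$\dot\xi=\tau^2k(0)^T\vartheta+a\tau^2\vartheta_1'\vartheta_2'-d+O(\tau^3). \tag{19}$$

Similarly, (18) becomes $\dot\phi=\xi+l(t)^T\theta+l_0(t)\phi+O(\tau^4)$, with $l$ and $l_0$ linear in $\omega_*$. Taylor expansion of these coefficients gives

$$\dot\phi=\xi+\tau^2\big(l(0)+t\,\dot l(0)\big)^T\vartheta+l_0(0)\phi+O(\tau^4). \tag{20}$$

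*Step 3: the end of the stage.* By (20),

$$\phi(t)=\tau^2\,l(0)^T\!\int_0^t\vartheta(s/\tau)\,ds+O(\tau^4),$$

so (16) gives $\int_0^\tau\phi\,dt=O(\tau^5)$. Integrating (20) and using (16) again,

$$\phi(\tau)=\phi(0)+\int_0^\tau\xi\,dt+O(\tau^5).$$

Now integrate (19) once and twice. Using (16), (17) and $\theta(\tau)=0$, we obtain

$$p(\tau)=p(0)+\tau^3(A_1+A_2)-\int_0^\tau d\,dt+O(\tau^4),$$

$$\phi(\tau)=\phi(0)+\tau p(0)+\tau^4\,\frac{3A_1+A_2}{4}-\int_0^\tau(\tau-t)\,d\,dt+O(\tau^5).$$

By (9), the terms containing $A_1,A_2$ cancel the initial values. For small $\tau_\Gamma$ it follows that

$$|p(\tau)|\le\frac{\varepsilon\tau^3}{16}+O(\tau^4)\le\varepsilon\Big(\frac\tau2\Big)^3,\qquad |\phi(\tau)|\le\frac{\varepsilon\tau^4}{32}+O(\tau^5)\le\varepsilon\Big(\frac\tau2\Big)^4.$$

Since $\theta(\tau)=\dot\theta(\tau)=0$, we conclude that $\rho(\tau)\le\tau/2$. ∎

## Appendix D: Proof of Proposition IV.3

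Put $\nu=\sqrt\delta$. The leader has $w_0=0$ and $r_0=\nu\sin\nu t$. Its defect is $\delta\cos\nu t$ and its demand is $O(\delta)$. Its velocity and the first two derivatives tend to zero uniformly with $\delta$. This proves the last assertion. Below, constants depend only on $J$ and $U$.

Suppose that $\|\omega-\omega_0\|\le k\nu$ for all large $t$, with $k\le1$. Then $|r-r_0|\le Ck\nu$, and (5) gives $|\dot r|\le Ck\nu^2$. Between consecutive extrema, $r_0$ changes by $2\nu$ in time $\pi/\nu$. Hence $2\le(2+\pi)Ck$. There is therefore a constant $k_0>0$ such that

$$M:=\|\omega(t)-\omega_0(t)\|>k_0\nu$$

at arbitrarily large times $t$. This is the velocity bound.

At such a time, $Z=R-R_0$ satisfies $\|\dot Z\|\ge M-\nu\|Z\|$. Because the torque is bounded, $\|\ddot Z\|\le K:=C(1+M^2)$ on $[t,t+1]$, where we take $C\ge1$. If $\|Z(t)\|\ge k_0/2$, the attitude bound holds at time $t$. Otherwise $\|\dot Z(t)\|\ge M/2$, and Taylor's formula with $s=M/(2K)\le1$ gives

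$$\|Z(t+s)-Z(t)\|\ge\frac{M^2}{8K}\ge\frac{k_0^2\,\delta}{8C(1+k_0^2)}.$$

One of $\|Z(t)\|$ and $\|Z(t+s)\|$ is at least half of this quantity. ∎
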